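# Limit Transformers Can Copy: How Far the Communication Bound for Length Generalization Holds

Claude

*Autonomous unpublished manuscript*

## Abstract

Limit Transformers (Huang et al., 2025) describe the functions on which an idealized learner is guaranteed to length-generalize. Their inability to copy or add was derived from a logarithmic bound on communication complexity. We show that this bound is false in the model as defined, and that the true complexity is linear. A three-layer transformer without positional encodings copies arbitrary strings. Others compute addition, PARITY and FlipFlop, or simulate a Turing machine with one token per step. The cause is that rounding an attention logit compares two positions exactly. The same mechanism eliminates periodic and local positional information from every Limit Transformer whose positional heads do not underflow. We then recover the logarithmic bound under two margin assumptions, and prove linear lower bounds showing that neither can be dropped.

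## 1 Introduction

A theory of length generalization has to account for failures as well as successes. Transformers trained on short inputs extrapolate well on majority, but poorly on parity, on addition, and on copying strings with repetitions (Zhou et al., 2024). The RASP-L Conjecture attributes such differences to which tasks have simple programs that make restricted use of positions.

Huang et al. (2025), henceforth [H], made this idea formal. They introduce Limit Transformers, whose positional information is only periodic or local, and identify them with the functions on which an idealized Inference Procedure succeeds with bounded regularizer. They bound this class from below by the programming language C-RASP, leaving open whether the inclusion is strict. They bound it from above by a communication protocol: $O(\log N)$ bits about the first $N$ symbols should determine all activations on the next $N$ [H, Theorem 12]. This is their reason for excluding copying and addition [H, Corollary 13]. Kraus et al. (2026) build on its proof to exclude chain-of-thought reasoning beyond $\mathbf{TC}^0$.

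It is natural to try to lower this upper bound until it meets C-RASP. We show that this is impossible, and that the bound itself needs additional hypotheses.

**Theorem 1 (Informal Version of Theorems 3, 5, 8, 10 and 11).** *In the model of [H]:*

1. *Transformers without positional encodings can require $\Omega(N)$ bits of communication. They express copying, addition, PARITY, FlipFlop, and the run of any Turing machine.*
2. *They simulate every Limit Transformer whose positional heads never round a weight to zero.*
3. *Logarithmic communication suffices for all discrete decisions if logits stay a constant distance from rounding boundaries and threshold inputs stay an inverse-polynomial distance from zero. Relaxing the first distance to $N^{-\varepsilon}$, or dropping the second, makes the cost linear.*

Rounding was introduced in [H] to keep small differences from growing. It also has the opposite effect, since arbitrarily close logits on different sides of a rounding boundary receive different weights. With fixed parameters, a head can therefore separate the first $t$ positions from the rest, for any computed count $t$. This gives the model the index arithmetic that it was designed to lack.

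## 2 Model of Transformers

**Computation of Activations.** We use the model of [H, Section 2], with positions numbered from zero and natural logarithms. An input $x=x_0\dots x_{n-1}$ begins with a start symbol $\triangleright$ that occurs nowhere else. Initially $y_i=E_{x_i}+p_i$. For $j\le i$, a head computes

$$z_{ij}=y_j^{T}K^{T}Qy_i+\phi(j,i),\qquad w_{ij}=\operatorname{rd}\big(n^{\operatorname{rd}(z_{ij})}\big),\qquad Z_i=\sum_{j\le i}w_{ij},$$

and adds $\sum_{j\le i}w_{ij}Vy_j/Z_i$ to $y_i$. We take this term to be zero if $Z_i=0$. A layer consists of several heads followed by a residual MLP with ReLU and Heaviside units. The output $T(x)_i$ is a linear map of the final $y_i$. The input is accepted if a designated output at the last position is positive.

Here $\operatorname{rd}$ rounds to the nearest multiple of $\eta=2^{-p}$, with any fixed rule for ties. Our results hold for every $p\ge0$. We call multiples of $\eta$ *levels* and the midpoints between them *boundaries*. Parameters are dyadic rationals of bounded precision, and all other arithmetic is exact.

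**Positional Information.** By *Limit Transformer* we always mean one satisfying both conditions of [H]. PERIODIC says that $p_{i+\Delta}=p_i$ for some $\Delta>0$. LOCAL says that each $\phi(j,i)$ depends only on $i-j$ and vanishes for large $i-j$. A *NoPE transformer* is the special case $p_i\equiv0$, $\phi\equiv0$. Since heads take averages, each Limit Transformer has activations bounded independently of the input.

**Length Generalization.** For each $n$, the Inference Procedure selects a transformer with context size $n$ that fits a target $f$ up to length $n/2$ and minimizes a regularizer up to $1/n$. We use one result about it. If a NoPE transformer computes $f$, then every run of the procedure restricted to NoPE has bounded regularizer and, for all large $n$, matches $f$ up to length $n$ [H, Corollary 18]. The analogue with positional encodings is [H, Theorem 7].

**Building Blocks.** A *register* is a coordinate of $y_i$, and a *flag* is a register with values in $\{0,1\}$. The embedding supplies a constant $1$ and a flag for each token. Our constructions add layers that write to fresh registers.

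MLPs can form dyadic linear combinations, test signs, and compute Boolean functions of flags. They can also multiply a register $|g|\le C$ by a flag $P$:

$$Pg=\operatorname{ReLU}(g+C(P-1))-\operatorname{ReLU}(-g+C(P-1)).$$

A *form* $B(i,j)$ is a bilinear function, with dyadic coefficients, of the registers at $i$ and at $j$. Every form can serve as a logit. Since registers can be multiplied by flags, forms may be defined by cases on the flags at $i$ and $j$.

Uniform attention to the flag of $\triangleright$ gives $u_i=1/(i+1)$, and hence flags $[i=c]$ for constant $c$. Because $iu_i=1-u_i$, any dyadic affine function of $i$ and $j$ becomes a form when multiplied by $u_iu_j$.

**Lemma 2.** *Let $B$ be a form and $a$ a level. For all small dyadic $\kappa>0$, the logit $a+\eta/2+\kappa B(i,j)$ rounds to $a+\eta$ where $B>0$ and to $a$ where $B<0$. Moreover:*

1. *There is an integer $b\ge0$ such that, for all $n\ge2$, the weights $w_-=n^b$ and $w_+=\operatorname{rd}(n^{b+\eta})$ satisfy $w_-+1\le w_+\le n^{b+1}$.*
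2. *There is $n_0$ such that, for $n\ge n_0$, every negative level has weight $0$. Level $0$ has weight $1$.*

*Proof.* Forms are bounded, so we can arrange $|\kappa B|\le\eta/2$. For (1), take $2^b(2^\eta-1)\ge2$. For (2), take $n_0^{-\eta}<\eta/2$. ∎

We call a weight of zero *underflow*. A head *selects* a set if it puts those keys at level $0$ and the others at negative levels. For $n\ge n_0$ it then averages exactly over that set. If the set contains $\triangleright$, averaging the flag of $\triangleright$ returns the reciprocal of its size.

## 3 Which Functions Are Identifiable without Positional Encodings?

### 3.1 Simple Example: Copying

**Theorem 3.** *There is a NoPE transformer with three layers and two heads with the following behavior. On input $\triangleright\,v\diamond v'$, with $v,v'\in\{0,1\}^m$, it outputs $v_t$ at position $m+t$ for $t=1,\dots,m$.*

*Consequently, if Alice holds the first $N=m+1$ symbols and Bob the last $N$, they must exchange at least $N-1$ bits for Bob to compute his activations.*

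*Proof.* The first layer attends uniformly. It computes $u_i$ and the average $s_i$ of the flags $[x_j=\diamond]$. Its MLP computes the flag $F_i=[s_i\ge u_i/2]$, which says that $\diamond$ has appeared, and the products $u_i[x_i=\sigma]$ for $\sigma\in\{0,1\}$.

The second layer averages $F$. This gives $t_iu_i$, where $t_i=\max(0,i-m)$.

The third layer has a head for each $\sigma$, with logit $b+\eta/2+\eta B_\sigma(i,j)$, where

$$\begin{aligned}B_\sigma(i,j)&=u_iu_j\big(t_i-j+[x_j=\sigma]-\tfrac12\big)\\&=(t_iu_i)\,u_j-u_i(1-u_j)+u_i\,(u_j[x_j=\sigma])-\tfrac12u_iu_j .\end{aligned}$$

The second line shows that $B_\sigma$ is a form, and the first that $0<|B_\sigma|<1$. Let $i=m+t$ with $1\le t\le m$. Key $j$ has weight $w_+$ if $j<t$, or if $j=t$ and $v_t=\sigma$. Otherwise it has weight $w_-$. Using the flag of $\triangleright$ as its value, head $\sigma$ outputs

$$o_\sigma=\frac{w_+}{(i+1)w_-+(t+[v_t=\sigma])(w_+-w_-)} .$$

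Thus $o_0>o_1$ if $v_t=1$, and $o_0<o_1$ if $v_t=0$. One Heaviside unit recovers $v_t$.

Now fix Bob's input to $\diamond0^m$. His outputs spell out $v$, so the $2^m$ choices of $v$ need distinct transcripts. ∎

Taking $v'=v$ gives next-token prediction for copying, with no restriction on repetitions. This contradicts [H, Theorem 12] and [H, Corollary 13(1)]. The linear bound is optimal, since Alice can send her whole input.

The proof in [H, Appendix B.3] replaces each key by an approximation of constant precision. That changes a logit only slightly, but it can move the logit across a boundary. In Theorem 3, keys converge to each other as $j$ grows, yet the queries still separate each one from the next.

### 3.2 Length Generalization for C-RASP with Comparisons

A C-RASP program (Yang and Chiang, 2024) is a sequence of Boolean and integer operations, evaluated at positions $i\ge1$. The Boolean operations are token tests $Q_\sigma(i)$, connectives, and comparisons $C_1(i)\le C_2(i)$. The integer operations are the constant $1$, sums, differences, conditionals, and prefix counts. The class C-RASP[periodic, local] adds tests $i\equiv r\pmod\Delta$ and counts restricted to $j=i-c$.

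All comparisons in these programs take place at a single position. We remove that restriction.

**Definition 4.** C-RASP[compare] extends C-RASP by the operation

$$C(i):=\#[\,j\le i,\ C_1(j)\le C_2(i)\,]\ P(j),$$

which counts the positions $1\le j\le i$ satisfying both $P(j)$ and $C_1(j)\le C_2(i)$.

**Theorem 5.** *For every C-RASP[compare] program, some NoPE transformer computes all its Boolean operations exactly, on every input and at every position $i\ge1$. The transformer never underflows, and both of its margins (Definition 9) are at least inverse polynomial in $n$.*

The proof is in Appendix B.1. It puts a large weight on $\triangleright$, so that the softmax denominator is nearly constant and attention acts as a sum. Counts at different positions are then stored on a common scale, where Lemma 2 can compare them.

**Lemma 6.** *The following are definable in C-RASP[compare]:*

1. *every language in C-RASP[periodic, local];*
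2. *PARITY, and the FlipFlop language $\{a,b,e\}^*be^*$;*
3. *next-digit prediction for the $(m+1)$-digit sum of two $m$-digit binary numbers, written most significant digit first;*
4. *for any deterministic one-tape Turing machine, prediction of the next transition from the input and the list of earlier transitions.*

The programs are in Appendix B.2. Where a task is specified only on well-formed inputs, we identify it with the total function computed by our construction.

**Corollary 7.** *The NoPE Inference Procedure length-generalizes on copying and on every task in Lemma 6. Limit Transformers are strictly more expressive than C-RASP[periodic, local], already on regular languages. With chain of thought over a finite alphabet, they decide every decidable language.*

*Proof.* The first claim combines Theorems 3 and 5 with [H, Corollary 18]. The languages in Lemma 6(2) lie outside C-RASP[periodic, local] by [H, Lemma 11], which gives the second. The third follows from Lemma 6(4). ∎

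### 3.3 Main Result: Eliminating Positional Information

By Lemma 6(1), every guarantee that [H] obtain through C-RASP for absolute positional encodings also holds for NoPE. The reason is more general: positional information can be removed from the Limit Transformer itself.

**Theorem 8.** *Let $T$ be a Limit Transformer whose heads with $\phi\not\equiv0$ never underflow. There are a NoPE transformer $T'$ and numbers $\lambda(n)>0$ such that*

$$T'(x)_i=\lambda(n)\,T(x)_i\qquad\text{whenever }|x|=n\ge n_0\text{ and }i\ge1 .$$

*Such Limit Transformers and NoPE transformers recognize exactly the same languages.*

The hypothesis holds whenever these heads have nonnegative logits. It places no restriction on the other heads or on the periodic encodings. The simulation is exact, so it needs no margin assumption.

The proof is in Appendix B.3. The difficulty is that $\phi$ can raise the logit of a recent position by many levels, whereas nearly equal keys can be separated by only one. We therefore permute the keys. Distant keys move a few positions to the right, and the first few positions, which are individually recognizable, stand in for the recent ones. This reproduces the softmax denominator exactly. The difference of two such heads then divides any register by that denominator, which lets us restore the recent values.

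For these languages, one transformer of constant width replaces the family of width $O(N)$ in [H, Corollary 26].

## 4 Limitations: When Is Communication Logarithmic?

We now determine what remains of the communication bound.

**Definition 9.** On a given input, the *rounding margin* of $T$ is the least distance from a logit $z_{ij}$ to a boundary. Its *threshold margin* is the least absolute value of an input to a Heaviside unit.

**Theorem 10.** *Let $T$ be a Limit Transformer of width $d$, and let $0<\gamma,\delta\le1/3$. Split an input of length $n$ into a prefix for Alice and a suffix for Bob. Alice can send*

$$O\big(\gamma^{-d}\log\tfrac{n}{\gamma\delta}\big)$$

*bits with the following guarantee. If the rounding margin is at least $\gamma$ and the threshold margin is at least $\delta$, then Bob obtains his Heaviside outputs exactly, and his activations and outputs within $\delta$. The implied constant depends only on $T$.*

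*In particular, suppose these margins hold with $\gamma=n^{-o(1)}$ and $\delta=2^{-n^{o(1)}}$. Then $T$ cannot give correct one-hot predictions for copying, or for addition, in one pass over each complete example.*

For constant $\gamma$ and inverse-polynomial $\delta$, the message has $O(\log n)$ bits. The protocol is that of [H], with the errors tracked (Appendix B.4). Both hypotheses are needed, and the range $\gamma=n^{-o(1)}$ cannot be extended to any fixed power of $n$.

**Theorem 11.** *Let $\varepsilon>0$, and let Alice and Bob each hold $N$ symbols.*

1. *Some NoPE transformer without Heaviside units has, for infinitely many $N$, a set of inputs with rounding margin $\Omega(N^{-\varepsilon})$ on which approximating Bob's activations within $1/3$ requires $(1-o(1))N$ bits.*
2. *Some two-layer NoPE transformer has only integer logits, and hence the largest possible rounding margin, yet deciding whether it accepts requires $(1-\varepsilon-o(1))N$ bits of deterministic communication.*

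The proof is in Appendix B.5. Part (1) addresses a position by several short digits. Part (2) exposes a second, independent problem in [H, Appendix B.3], the assertion that all activations have $O(\log N)$ bits. Each attention weight does. However, the second layer adds fractions with $N$ different denominators, and their sum can encode almost the whole input.

## 5 Discussion

**Expressiveness of Transformers.** Comparing counts across positions is a familiar ability of hard attention (Pérez et al., 2021; Merrill and Sabharwal, 2024; Strobl et al., 2025), and the programs in Lemma 6 are in that tradition. Reading a count from the weight on the start symbol goes back to Weiss et al. (2021), and Kazemnejad et al. (2023) use it to recover positions. Li et al. (2024) obtain hard attention from rounding, with positional encodings whose dimension grows with the length. Our constructions have fixed parameters and use neither positional encodings nor layer normalization.

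Sälzer et al. (2025) show that softmax transformers express nonlinear counting properties. Dooley et al. (2026) mention the possibility that rounding adds power over real arithmetic. Our results show how much it permits in the particular model that underlies the length generalization guarantee. In contrast, Yang et al. (2025) round all activations to fixed precision and obtain exactly C-RASP.

**Length Generalization of Transformers.** The guarantee of [H] is sometimes summarized as holding exactly for C-RASP (e.g., Yang et al., 2026a). Corollary 7 shows that it covers much more. In particular, the characterization of the regular languages in C-RASP by Yang et al. (2026b) does not extend to Limit Transformers.

Earlier Turing completeness results within this learning framework add relative positional encodings (Jiang et al., 2025) or an unbounded alphabet (Kraus et al., 2026). Corollary 7 needs neither. Kraus et al. also prove a $\mathbf{TC}^0$ barrier for chain of thought in C-RASP, which we do not dispute. Its extension to Limit Transformers, in their Appendix A.2, appeals to the proof of [H, Theorem 12]. That extension cannot hold for the model as defined, since some decidable languages lie outside $\mathbf{TC}^0$.

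**Limitations.** Our results concern the formal model and its idealized learner, and give no evidence that gradient descent finds these constructions. We have not settled Theorem 8 when positional heads underflow. Our addition program assumes operands padded to equal length, whereas the experiments in [H] use unpadded ones. The reduction in [H] applies to both formats.

## 6 Conclusion

Periodicity and locality do not prevent a Limit Transformer from addressing positions. The model as defined has linear communication complexity, and its idealized learner succeeds on the standard examples of failure to length-generalize. The communication argument does explain such failures once two margins are assumed, and it is false without either one.

## A FAQ

**(1)** *Does the counterexample depend on how the model is read?*

Theorem 3 only needs two adjacent levels with different weights. It survives changing the base of the logarithm, omitting the logarithmic scaling, or leaving the exponential unrounded. For large $n$, it also survives subtracting the largest rounded logit before exponentiation, a normalization used by Izzo et al. (2025).

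The regularizer in [H] lists parameter precision and rounding precision separately. If they are required to be equal, Theorem 3 still holds for $p\ge1$: its logit coefficients are multiples of $\eta/2$, and one can take $K=I/2$.

**(2)** *Would rounding all activations to $O(\log n)$ bits restore the bound?*

No. The transformers of Theorem 5 have inverse-polynomial margins. By the error induction in Appendix B.4, rounding their activations to $C\log n$ bits changes no Heaviside output when $C$ is large.

**(3)** *What about one layer?*

With one layer the bound is true. There are finitely many input vectors, so Alice can send their counts and her last few symbols. The depth in Theorem 11(2) is therefore minimal.

**(4)** *Are the experimental conclusions of [H] affected?*

The experiments are compared with C-RASP, which does have logarithmic communication complexity: Alice sends her prefix counts and the Boolean values at her last few positions. Copying and addition thus remain outside C-RASP[periodic, local]. What fails is the explanation of their difficulty through the Inference Procedure.

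## B Proofs

### B.1 Proof of Theorem 5

Let the program have $s$ operations, and assume $n\ge2$. Take $b,w_-,w_+$ from Lemma 2. For an integer $a$, put

$$\lambda=(w_+-w_-)/n^a,\qquad \epsilon=n^{2b+4-a}.$$

Choose $a$ so that $\epsilon\le\eta\,2^{-s-5}$ for all $n\ge2$. Then $\lambda\ge n^{-a}$ and $\lambda n\le\epsilon$.

**Invariant.** Boolean operations are stored as flags. If the $k$-th operation is an integer operation $C$, then $|C(i)|\le2^kn$. We store a register $\hat C$ with

$$|\hat C(i)/\lambda-C(i)|\le2^k\epsilon\qquad(i\ge1).$$

All these registers vanish at position $0$. The invariant implies $|\hat C|\le2^{s+1}\lambda n\le\eta/16$.

**Counting.** Consider two heads whose value is a flag $P$ with $P(0)=0$. Both give key $0$ the logit $a$. The first puts a set $S\subseteq\{1,\dots,i\}$ at level $b+\eta$ and the remaining keys at level $b$. The second puts all keys $j\ge1$ at level $b$.

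Let $m$ count the positions in $S$ satisfying $P$, and let $m'$ count all positions up to $i$ satisfying $P$. The difference of the two outputs is

$$\frac{m'w_-+m(w_+-w_-)}{n^a+R}-\frac{m'w_-}{n^a+R'},$$

where $R$, $R'$ and both numerators lie in $[0,n^{b+2}]$. Replacing the denominators by $n^a$ raises each fraction by an amount between $0$ and $n^{2b+4-2a}\le\epsilon\lambda$. The difference is therefore within $\epsilon\lambda$ of $\lambda m$.

Taking $S=\{1,\dots,i\}$ implements prefix counts. Counting the flag $[j=1]=[u_j\ge3/8]-[j=0]$ gives a register $\hat1$ for the constant $1$.

**Comparisons.** Set $G(i,j)=\hat C_2(i)-\hat C_1(j)+\hat1(i)/2$. Then $|G|<\eta/4$. For $i,j\ge1$, the ratio $G/\lambda$ is within $3\cdot2^s\epsilon<1/4$ of $C_2(i)-C_1(j)+1/2$. Hence $|G|\ge\lambda/4$, and $G>0$ exactly when $C_1(j)\le C_2(i)$.

Giving the keys $j\ge1$ the logit $b+\eta/2+G(i,j)$ produces the set $S$ required by Definition 4. A Heaviside unit with input $G(i,i)-[i=0]$ implements an ordinary comparison.

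**Remaining Operations.** Sums and differences at most double the error. Conditionals are multiplications by flags, and Boolean connectives use ReLU units. This proves the invariant.

All logits are nonnegative. Every logit is at least $\lambda/4$ from a boundary, and every Heaviside input has absolute value at least $\lambda/4$. Since $\lambda\ge n^{-a}$, both margins are inverse polynomial. ∎

### B.2 Proof of Lemma 6

Subtracting two counts gives a count under the condition $C_1(j)=C_2(i)$. Write $\exists[C_1(j)=C_2(i)]\,P(j)$ for the test that this count is positive. Let $I(i)=i$ be the count of all positions.

**Positional Relations.** The value of $P$ at $i-c$ is $\exists[I(j)=I(i)-c]\,P(j)$. For $1\le r\le\Delta$, we have $i\equiv r\pmod\Delta$ exactly when $\exists[\Delta I(j)=I(i)+\Delta-r]\,\top$.

**PARITY.** Let $A$ count the ones. It is even exactly when $A(i)=0$ or $\exists[2I(j)=A(i)]\,\top$.

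**FlipFlop.** Let $D$ count the letters other than $e$. The last such letter is $b$ exactly when $\exists[D(j)=D(i)]\,Q_b(j)$.

**Addition.** The input is $v+v'=z$, where $|v|=|v'|=m$ and $z=z_0\dots z_m$. Counting the symbols $+$ and $=$ identifies the digits of $v'$. Let $J$ be their prefix count. At a digit $j$ of $v'$, the digit of $v$ in the same column is at position $J(j)$, and an equality test retrieves it.

Define three flags that hold only on digits of $v'$. The flag $X$ says that the two digits differ, $E$ that they agree, and $G$ that both are $1$. Let $H$ be the prefix count of $E$.

Let $i$ be the position $t$ steps after the symbol $=$, where $z_t$ must be predicted. The number $t=t(i)$ is a prefix count. The number of agreeing columns up to $t$ is

$$h(i)=\#[\,j\le i,\ J(j)\le t(i)\,]\,E(j).$$

A carry enters column $t$ exactly when there is a later agreeing column and the first one holds two ones. Therefore

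$$z_t=\exists[J(j)=t(i)]\,X(j)\ \oplus\ \exists[H(j)=h(i)+1]\,G(j).$$

**Turing Machines.** Number the tape cells $1,2,\dots$. The input word is followed by $\diamond$ and then by one token per transition. Each such token records the states, the symbol read, the symbol written, and the move. The current state can be read from the last token.

The head position $h(i)$ is one plus the number of right moves minus the number of left moves. Subtracting the move of token $j$ from $h(j)$ gives the cell $c(j)$ on which that transition acted. Cell $h(i)$ initially held the input symbol $\sigma$ if $\exists[I(j)=h(i)]\,Q_\sigma(j)$, and was blank if no such test succeeds.

We recover its present content by the value-change counting of Kraus et al. (2026). Among the transitions $j\le i$ with $c(j)=h(i)$, let $W_\sigma$ count those writing $\sigma$, and let $R_\sigma$ count those reading $\sigma$. The sum

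$$[\text{the cell initially held }\sigma]+W_\sigma-R_\sigma$$

telescopes to the indicator that the cell now holds $\sigma$. The next transition is a Boolean function of these indicators and the state. ∎

### B.3 Proof of Theorem 8

Assume $n\ge n_0$, and write $w_c=\operatorname{rd}(n^c)$ for the weight of level $c$. Unless they are explicitly used at position $0$, we make new registers vanish there.

**Step 1: Four Exact Operations.**

*Shift.* Selecting $\{j\le i:j-i+3/2>0\}$ gives $(g_{i-1}+g_i)/2$ for $i\ge1$. From this we obtain $(Sg)_i=g_{i-1}$, with $(Sg)_0=0$.

*Scale.* For a level $c\ge0$, put key $0$ at level $c$, key $i$ at level $0$, and the other keys at level $-\eta$. The last two cases are separated by the sign of $j-i+1/2$. If $g_0=0$, the output is $g_i/(1+w_c)$. Subtracting it from $g_i$ gives $g_iw_c/(1+w_c)$.

*Residues.* For $0\le r<\Delta$, select $\{j\le i:\Delta j<i+r+1/2\}$. This set has size $\lfloor(i+r)/\Delta\rfloor+1$, and we obtain the reciprocal of its size. Exactly $i\bmod\Delta$ choices of $r$ give a larger set than $r=0$. This yields flags for $i\bmod\Delta$.

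*Sign of $B(i,i)$ for a form $B$.* Depending on the tie rule, the boundary $-\eta/2$ selects either the keys with $B>0$ or those with $B\ge0$. Write this condition as $B\succ0$. Using shifted registers, let two heads select

$$\{0\}\cup\{1\le j\le i:B(i,j)\succ0\}\quad\text{and}\quad\{0\}\cup\{2\le j\le i:B(i,j-1)\succ0\}.$$

For $i\ge1$, the sizes differ exactly when $B(i,i)\succ0$. Repeating this with $-B$ determines whether $B(i,i)$ is positive, negative or zero.

**Step 2: Invariant.** Only finitely many levels occur in $T$. Let $\mathcal A$ be the set of nonnegative ones, and put

$$\mu=\prod_{c\in\mathcal A}\frac{w_c}{(1+w_c)^2}\in(0,1].$$

For $a,a'\in\mathcal A$, both $\mu$ and $\mu w_{a'}/w_a$ are products of factors $1/(1+w_c)$ and $w_c/(1+w_c)$. By Step 1, we can multiply a register by any of these numbers.

After simulating $l$ layers, each position $i\ge1$ will hold $\lambda=\mu^l$ and $\lambda y_i$, where $y_i$ is the activation of $T$ after $l$ layers. Position $0$ attends only to itself. Its activation $y_0$ is therefore a dyadic constant, independent of $x$ and of $n\ge n_0$, and each position $i\ge1$ can form $\lambda y_0$.

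For $l=0$, the residue flags supply $p_i$. For the inductive step, fix a head of the next layer. Choose $\tau\ge0$ such that $\phi(j,i)=0$ for $i-j\ge\tau$, taking $\tau=0$ if $\phi\equiv0$.

**Step 3: Permuting the Weights.** For $r\in\{\tau,\tau+1\}$ and $i\ge1$, define a permutation $\pi$ of $\{0,\dots,i\}$ by

$$\pi(0)=0,\qquad \pi(s)=i+1-s\ \ (1\le s\le\min(r,i)),\qquad \pi(s)=s-r\ \ (r<s\le i).$$

We construct a NoPE head $\mathsf H_r$ in which query $i$ gives key $s$ the weight $w_{i,\pi(s)}$. Its denominator is then exactly $Z_i$.

First consider $s\le r$. Let $j=0$, or let $j=i-t\ge1$ with $0\le t\le\tau$. Position $i$ can obtain $\lambda y_j$, by shifting if necessary. The value $\phi(j,i)$ is determined by $t$, or for $j=0$ by the flags $[i=c]$. So for each boundary $\theta$, the number $\lambda^2(z_{ij}-\theta)$ equals $B(i,i)$ for some form $B$.

Applying Step 1 to the finitely many relevant boundaries gives flags at $i$ for $\operatorname{rd}(z_{ij})$. Each key $s\le r$ is identified by a flag, so a definition by cases assigns it the required level.

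Now consider $s>r$, and let $j=s-r$. Position $s$ obtains $\lambda y_j$ by shifting, and $\phi(j,i)=0$. Cover the bounded range of activations by a finite dyadic grid, so fine that $y_j^TK^TQy_i$ varies by less than $\eta/2$ on each pair of cubes. Comparing the coordinates of $\lambda y$ with multiples of $\lambda$ gives flags for the cubes.

For each pair of cubes, choose a boundary $\theta$ at distance less than $\eta$ from all logits on that pair. Use the logit

$$\theta+\lambda^2(z_{ij}-\theta)=\theta+(\lambda y_j)^TK^TQ(\lambda y_i)-\theta\,\lambda\cdot\lambda .$$

This is a form. Since $0<\lambda\le1$, it lies on the same side of $\theta$ as $z_{ij}$ and no farther away, and it equals $\theta$ when $z_{ij}$ does. The two logits therefore round to the same level.

**Step 4: Distant Values.** Let $g$ be a register with $g_0=0$. With value $S^\tau g$, the head $\mathsf H_\tau$ outputs

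$$\sum_{j=1}^{i-\tau}w_{ij}g_j/Z_i .$$

Taking $g=\lambda Vy$ gives $\lambda$ times the contribution of these positions.

If $\phi\equiv0$, only position $0$ remains. Taking $g=\lambda$ and subtracting the output from $\lambda$ gives $\lambda w_{i0}/Z_i$, which we multiply by the constant $Vy_0$. The case $Z_i=0$ is detected by applying the head to the register that equals $1$ everywhere. In that case we set the term to zero.

**Step 5: Recent Values.** Suppose $\phi\not\equiv0$, so that all levels of this head lie in $\mathcal A$. For a register $g$, let $g'_s=g_s[s>\tau]$. For $i>\tau$, subtract the output of $\mathsf H_{\tau+1}$ on $Sg'$ from the output of $\mathsf H_\tau$ on $g'$:

$$\sum_{s=\tau+1}^{i}\frac{w_{i,s-\tau}\,g_s}{Z_i}-\sum_{s=\tau+1}^{i-1}\frac{w_{i,s-\tau}\,g_s}{Z_i}=\frac{w_{i,i-\tau}\,g_i}{Z_i}.$$

For each constant $1\le c\le\tau$, the head $\mathsf H_\tau$ with value $g_s[s=c]$ outputs $w_{c,1}g_c/Z_c$ at position $c$. In either case, we have computed $w_ag_i/Z_i$ for a level $a\in\mathcal A$ that position $i$ knows from Step 3.

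Apply this to $g=S^t(\lambda Vy)$ for $0\le t<\tau$, and to $g_i=\lambda Vy_0$. These cover each remaining key exactly once, because the shifted register vanishes when $i-t\le0$. For each such key, the true level $a'$ is also known from Step 3.

Multiply the result by $\mu w_{a'}/w_a$, by cases on $(a,a')$. This gives $\mu\lambda$ times the true contribution of that key.

**Step 6: Completing the Layer.** Multiply the terms from Step 4, the residual $\lambda y_i$, and the register $\lambda$ by $\mu$. Summing over heads gives $\mu\lambda$ times the input to the MLP of $T$.

We scale the biases using the register $\mu\lambda$. ReLU commutes with positive scaling. Heaviside outputs are unchanged by it, and we multiply them by $\mu\lambda$ using their flags. This proves the invariant. After all $L$ layers, $T'(x)_i=\mu^LT(x)_i$.

**Short Inputs.** At positions $i<n_0$, uniform averages of the flags $[j=c]\wedge Q_\sigma(j)$, for $c<n_0$, determine the whole prefix. For language recognition, we override the output there by a finite table. At a last position $i\ge n_0$, the simulation applies. Conversely, every NoPE transformer satisfies the hypothesis of the theorem. ∎

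### B.4 Proof of Theorem 10

Choose $\tau$ so that every $\phi(j,i)$ vanishes for $i-j\ge\tau$. Let $c>0$ be a small constant, and put $\xi=c\min(\gamma,\delta)$.

For each layer, Alice partitions her positions into groups. Her last $\tau$ positions are singletons. The others are grouped by the cube of side $c\gamma$ that contains their input to the layer. There are $O(\gamma^{-d})$ groups. For each, she sends its size and its mean activation to accuracy $\xi$. This gives the stated message length.

Bob evaluates the layers in order, replacing each group by the appropriate number of copies of its mean. Let $e_l$ bound his error after layer $l$, so that $e_0=0$. Below, $C$ and $C'$ depend only on $T$.

In layer $l$, his logit for a group differs from the true logit of each member by at most $C(c\gamma+\xi+e_{l-1})$. The same bound holds for his own keys. If it is below $\gamma$, all his weights are exact, and the true weights are constant on each group. His attention outputs and MLP preactivations then have error at most $C(\xi+e_{l-1})$. If this is below $\delta$, all Heaviside outputs are exact, and

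$$e_l\le C'(\xi+e_{l-1}).$$

The depth is fixed, so a small enough $c$ satisfies both conditions in every layer and keeps all errors below $\delta$.

For the last assertion, let Alice hold $\triangleright v$ in the example $\triangleright v\diamond v$. Her message has $n^{o(1)}$ bits, so for large $n$ two different words $v$ share a message. Consider the first symbol at which they differ. Bob's estimate for that prediction depends only on the message and the preceding symbols, so it is the same for both words. It cannot be within $1/3$ of two different one-hot vectors. Adding zero gives the same argument for addition. ∎

### B.5 Proof of Theorem 11

**Part (1).** Fix an integer $D\ge5$ with $4/D\le\varepsilon$. For large $k$, put $M=k^D$, $R=2(k+2)^4$ and $N=M+R+1$. Alice holds $\triangleright$, one marker, $R-1$ fillers, and $M$ data tokens. Bob holds $M$ data tokens followed by $R+1$ blanks.

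Number the data tokens of each player lexicographically by $(c_1,\dots,c_D)\in\{1,\dots,k\}^D$. A data token records its owner, one bit, and the flags $e_r=[c_{r+1}=\dots=c_D=1]$ for $1\le r\le D$. The alphabet is thus independent of $k$. Alice's bits are arbitrary and Bob's are zero.

The digit $c_r(i)$ equals the number of data tokens $j\le i$ that have the same owner, satisfy $e_r(j)=1$, and agree with $i$ in the first $r-1$ digits. We use this to compute the digits in order. Queries not mentioned below select only $\triangleright$.

First, each data token selects $\triangleright$ and the fillers, obtaining $\rho=1/R$. Suppose it also holds $\alpha_s=1/(c_s+1)$ and $\beta_s=1/(c_s+2)$ for all $s<r$. Define

$$B_r(i,j)=\rho-\sum_{s<r}\big(\alpha_s(i)-\alpha_s(j)\big)\big(\beta_s(i)-\beta_s(j)\big).$$

On pairs of data tokens this is a form, because $\alpha_s\beta_s=\alpha_s-\beta_s$. A summand is zero if the digits agree, and at least $(k+2)^{-4}=2\rho$ otherwise. So $B_r=\rho$ if the first $r-1$ digits agree, and $B_r\le-\rho$ if they do not.

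By Lemma 2, a head can select $\triangleright$ together with the tokens counted by $c_r(i)$. This gives $\alpha_r$. Selecting the marker as well gives $\beta_r$. Finally, each of Bob's data tokens uses $B_{D+1}$ to select Alice's token with the same number, and reads its bit.

No Heaviside unit is used. Every logit is either a constant level or $-\eta/2+\kappa B_r$ with $|\kappa B_r|\le\eta/2$, where $\kappa$ is independent of $k$. The rounding margin is therefore $\Omega(\rho)=\Omega(N^{-4/D})$. Bob's activations contain all $M=(1-o(1))N$ of Alice's bits, while his input is fixed. This proves (1).

**Part (2).** Fix an integer $a\ge1/\varepsilon$. Let $N=m+1$ and $n=2N$. Alice holds $\triangleright v$ and Bob holds $v'0$, where $v,v'\in\{0,1\}^m$. Bob's symbols come from a second copy of the binary alphabet.

In the first layer, $\triangleright$ has logit $a$, and keys from the query's own alphabet have logit $0$. Other keys have logit $-(p+2)$, whose weight rounds to zero. At the $t$-th symbol of either word, the attention on $\triangleright$ is $n^a/(n^a+t)$.

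The MLP multiplies this by $v_t$ in Alice's half and by $-v'_t$ in Bob's half, and writes zero elsewhere. The second layer averages uniformly, and two Heaviside units test whether the result is zero. All logits are integers, and the transformer accepts exactly when

$$\sum_{t=1}^m\frac{v_t-v'_t}{n^a+t}=0 .$$

Let $J$ be the set of $t\le m$ for which $n^a+t$ has a prime factor $q>m$. Such a prime divides none of the other denominators. If $v_t\ne v'_t$ for some $t\in J$, exactly one summand has negative $q$-adic valuation, so the sum is nonzero. On words supported in $J$, the transformer therefore decides equality. This requires at least $|J|$ bits of deterministic communication.

We bound $|J|$ by a deletion argument of Erdős (see Erdős and Selfridge, 1975). Write $\nu_q$ for the $q$-adic valuation. For each prime $q\le m$, choose $t_q\in\{1,\dots,m\}$ maximizing $\nu_q(n^a+t)$. For $t\ne t_q$ we have $\nu_q(n^a+t)\le\nu_q(t-t_q)$. Hence

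$$\sum_{t\ne t_q}\nu_q(n^a+t)\le\nu_q\big((t_q-1)!\,(m-t_q)!\big)\le\nu_q\big((m-1)!\big).$$

Delete $J$ and all the $t_q$ from $\{1,\dots,m\}$. At least $m-|J|-\pi(m)$ indices remain, where $\pi(m)=o(m)$ is the number of primes up to $m$. The product of their denominators divides $(m-1)!\le m^m$, and each denominator exceeds $m^a$. At most $m/a$ indices can therefore remain, so

$$|J|\ge(1-1/a)\,m-\pi(m)\ge(1-\varepsilon-o(1))N. \qquad ∎$$
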